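\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{d}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Exponential Worst-case and Polynomial Smoothed Complexity of a Semi-smooth Newton Augmented Lagrangian Method for Optimal Transport Problems}
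\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal augmented Lagrangian methods with a semi-smooth Newton inner solver compute accurate solutions of large optimal transport (OT) problems with few linear solves. Their outer and inner loops both converge fast locally, but this does not bound the total work. In this paper, we count the Newton steps of the corrected inexact proximal augmented Lagrangian method (ciPALM) of Yang, Liang, Chu and Toh. We prove that the method, started from zero and run with its Armijo line search and geometrically increasing penalties, can need $2^{\Omega(m+n)}$ Newton steps on an $m\times n$ \textit{classical} OT problem. The constraint matrix is thus totally unimodular, and the costs can be squared Euclidean distances. No prescribed sequence of penalties makes the method polynomial, with or without group-quadratic regularization. More precisely, a subproblem with condition number $\chi$ and only $O(\log\chi)$ variables can take $\chi/\mathrm{polylog}\,\chi$ Newton steps. This is nearly the square of what the accelerated gradient method needs, and it is tight up to logarithmic factors when a gradient safeguard is added. In contrast, for randomly perturbed costs and marginals, we show that with high probability the unmodified method reaches accuracy $\mathtt{tol}$ in polynomially many Newton steps plus $O(\sqrt{\log(1/\mathtt{tol})})$.
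\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two distributions by the least cost of moving one onto the other. For probability vectors $\bm{\alpha}\in\mathbb{R}^m_+$, $\bm{\beta}\in\mathbb{R}^n_+$ and a cost matrix $C\in\mathbb{R}^{m\times n}$, this cost is the value of the linear program
\begin{equation}\label{OT}
\min_{X\in\mathbb{R}^{m\times n}}~\inner{C,X}\quad\mathrm{s.t.}\quad X\bm{1}_n=\bm{\alpha},~~X^\top\bm{1}_m=\bm{\beta},~~X\geq0 .
\end{equation}
The choice $C_{ij}=\|\bm{p}_i-\bm{q}_j\|^2$ gives the squared 2-Wasserstein distance between two point clouds. Structured plans are obtained from the group-quadratic regularized problem
\begin{equation}\label{ROT}
\min_{X\geq 0}~\inner{C,X}+\mathcal{R}(X)\quad\mathrm{s.t.}\quad X\bm{1}_n=\bm{\alpha},~~X^\top\bm{1}_m=\bm{\beta},
\end{equation}
where $\mathcal{R}(X):=\lambda_1\sum_{G\in\mathcal{G}}\|\bm{x}_G\|+\frac{\lambda_2}{2}\|X\|_F^2$, $\lambda_1,\lambda_2\geq0$, and $\mathcal{G}$ is a partition of the entries. In domain adaptation the rows are divided into classes, and a group consists of the entries of one column that lie in one class. We call these \textit{label groups}.

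A successful approach to these problems applies a proximal augmented Lagrangian method to the dual and solves each subproblem by a semi-smooth Newton ({\sc Ssn}) method with a backtracking line search. It builds on generalized Newton methods for linear programming \cite{mangasarian}, and it includes {\sc Snipal} \cite{snipal}, the corrected inexact proximal augmented Lagrangian method (ciPALM) of Yang, Liang, Chu and Toh \cite{source}, and ripALM \cite{ripalm}. In the experiments of \cite{source}, problems with millions of variables are solved with at most a few hundred sparse linear systems. The explanation suggested there combines the fast linear rate of the outer loop with the local superlinear rate of the inner loop. Neither result says how long {\sc Ssn} runs before its local rate takes effect. This leads to the question that we study: \textit{is the total number of Newton steps polynomial on OT problems?}

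The existing global theory does not decide this question. The standard bound for a damped Newton method is quadratic in the condition number \cite{fg}, which here grows without bound with the penalty parameter. Global rates for a regularized {\sc Ssn} method are given in \cite{leap}, and asymptotic superlinear convergence for degenerate polyhedral projections, including OT, is obtained in \cite{dfl} for a modified method. In the other direction, Dussault, Frappier and Gilbert \cite{dfg} prove a lower bound linear in the dimension for a globalized Newton-min method, and \cite{ph} studies the growth of active set iteration counts under mesh refinement. Exponential examples are known for methods that stop at every breakpoint by design, such as the simplex method \cite{km}, Wolfe's method \cite{dhr}, and the network simplex, successive shortest path and homotopy methods \cite{zadeh,ds,kw}. A Newton step, however, may cross any number of breakpoints at once. Moreover, one cannot build a hard OT problem by deforming a polytope as in \cite{km}, because the constraint matrix is fixed and totally unimodular. We are not aware of an earlier superpolynomial lower bound for {\sc Ssn} on transportation problems.

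We show that the answer is negative in the worst case and positive in the smoothed sense. Let $\sigma_k$ and $\tau_k$ be the penalty and proximal parameters of the $k$-th outer iteration, and put
\begin{equation}\label{kappa}
\kappa_k:=\frac{\sigma_k^2}{\tau_k(1+\lambda_2\sigma_k)} .
\end{equation}
For all $\lambda_1,\lambda_2\geq0$, all parameter sequences and every $k$ with $\kappa_k$ large, Theorem \ref{thm-main} gives an instance with $m+n=O(\log\kappa_k)$ on which the $k$-th outer iteration takes $\Omega(\kappa_k/\log^6\kappa_k)$ Newton steps. The method reaches this subproblem by itself from the zero initial point. The Newton systems are solved exactly, the generalized Hessians are unique, and the behavior persists on an open set of data. With geometric penalties, problem \eqref{OT} with costs in $[0,R]$ and $O(\log R)$ points can therefore take $\Omega(R^2/\log^6R)$ Newton steps, and no prescribed parameter sequences give a polynomial method (Corollary \ref{cor-exp}). The lower bound survives a gradient safeguard, and for the safeguarded method it is tight up to logarithmic factors (Proposition \ref{prop-upper}). Finally, Theorem \ref{thm-smooth} shows that random perturbation of the data restores a polynomial bound. Thus the ciPALM behaves on OT much as the simplex method does on linear programs \cite{km,st}.

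The hard instances are binary counters. Their nested pattern of crossings comes from the networks of Zadeh \cite{zadeh} and their descendants \cite{ds,kw}. What is new is the way in which the line search drives the counter. Every accepted step has the same short length and ends just after two entries of the plan become positive and two others vanish, while the next longer trial step is rejected. These exponentially many coincidences must be arranged with only $O(m+n)$ parameters. We achieve this by making the Newton equations self-similar to high order in $1/\kappa_k$.

Section \ref{sec-method} recalls the method and states the worst-case results. Section \ref{sec-net} constructs the counter, and Section \ref{sec-lower} turns it into an OT instance. The smoothed analysis is given in Section \ref{sec-smooth}, and Section \ref{sec-conc} lists what remains open.

\paragraph{Notation and preliminaries.}
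We write $x_+:=\max\{x,0\}$, applied entrywise, and $\|\cdot\|$ for the Euclidean norm. Let $\cA X:=(X\bm{1}_n;X^\top\bm{1}_m)$ and $\bm{b}:=(\bm{\alpha};\bm{\beta})$. For $\by=(\bm{u};\bm{v})$ we have $(\cA^*\by)_{ij}=u_i+v_j$, and $\|\cA\|^2=m+n$. Rows and columns are viewed as the vertices of a bipartite graph, and an edge $(i,j)$ is always written with its row first. We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map from a box in $\mathbb{R}^d$ to $\mathbb{R}^d$ has a zero if, for every $i$, its $i$-th component is positive on one of the two faces orthogonal to the $i$-th axis and negative on the other.

\section{The ciPALM and its worst-case complexity}\label{sec-method}

Given $(\by^k,X^k)$, the ciPALM for \eqref{ROT} approximately minimizes the strongly convex function
\[
\Psi_k(\by):=\max_{X\geq0}\Big\{\inner{\cA^*\by-C,X}-\mathcal{R}(X)-\frac{\|X-X^k\|_F^2}{2\sigma_k}\Big\}-\inner{\bm{b},\by}+\frac{\tau_k}{2\sigma_k}\|\by-\by^k\|^2 .
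\]
Let $X_k(\by)$ be the maximizer and let $Z:=X^k+\sigma_k(\cA^*\by-C)$. By \cite[Section 4]{source},
\begin{equation}\label{prox}
[X_k(\by)]_G=\Big(1-\frac{\sigma_k\lambda_1}{\|(\bz_G)_+\|}\Big)_+\frac{(\bz_G)_+}{1+\sigma_k\lambda_2},\qquad
\nabla\Psi_k(\by)=\cA X_k(\by)-\bm{b}+\frac{\tau_k}{\sigma_k}(\by-\by^k),
\end{equation}
where the first expression is zero if $(\bz_G)_+=0$. The generalized Hessians used in \cite{source} are $H=\sigma_k\cA\mathcal{J}\cA^*+\frac{\tau_k}{\sigma_k}I$, where $\mathcal{J}$ is a generalized Jacobian of $Z\mapsto X_k$ and $0\preceq\mathcal{J}\preceq(1+\sigma_k\lambda_2)^{-1}I$. If every group contains at most one nonnegative entry of $Z$, and this entry differs from $\sigma_k\lambda_1$, then the only such $H$ is the ordinary Hessian $\nabla^2\Psi_k(\by)$.

Algorithm \ref{alg} combines Algorithms 2 and 3 of \cite{source}. The initial points are left free there. We start the outer loop from zero and each inner loop from the current dual iterate. The linear systems are solved exactly, which corresponds to the Cholesky option of \cite{source}.

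\begin{algorithm}[htb!]
\caption{The ciPALM with the {\sc Ssn} inner solver \cite{source}}\label{alg}
\textbf{Input:} $\rho\in[0,1)$, $\mu\in(0,\frac12)$, $\delta\in(0,1)$, and positive sequences $\{\sigma_k\}$, $\{\tau_k\}$. Set $\by^0=0$, $X^0=0$.

\For{$k=0,1,2,\dots$}{
\textbf{Step 1.} Starting from $\by=\by^k$, take Newton steps until
\begin{equation}\label{test}
\|\nabla\Psi_k(\by)\|\leq\rho\,\frac{\min\{\sqrt{\tau_k},1\}}{\sigma_k}\sqrt{\tau_k\|\by-\by^k\|^2+\|X_k(\by)-X^k\|_F^2}.
\end{equation}
A \textit{Newton step} solves $H\bd=-\nabla\Psi_k(\by)$ and replaces $\by$ by $\by+\theta\bd$, where $\theta$ is the largest of $1,\delta,\delta^2,\dots$ with $\Psi_k(\by+\theta\bd)\leq\Psi_k(\by)+\mu\theta\inner{\nabla\Psi_k(\by),\bd}$. Call the last point $\wt\by^{k+1}$.

\textbf{Step 2.} Set $X^{k+1}=X_k(\wt\by^{k+1})$ and $\by^{k+1}=\by^k-\frac{\sigma_k}{\tau_k}(\cA X^{k+1}-\bm{b})$.
}
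\end{algorithm}

Our main result is the following. Recall $\kappa_k$ from \eqref{kappa}, and let $R_k:=\sum_{i=0}^k\sigma_i/\tau_i$.

\begin{theorem}[\textbf{Lower bound for the ciPALM}]\label{thm-main}
For every $\delta\in(0,1)$ there are $c\in(0,1)$ and $\kappa_*>0$ with the following property. Let $\lambda_1,\lambda_2\geq0$ and the other inputs of Algorithm \ref{alg} be arbitrary, and let $k$ satisfy $\kappa_k\geq\kappa_*$. Then there are an integer $L$ with
\[
c\,\kappa_k/\log^6\kappa_k\leq2^L\leq\kappa_k
\]
and an instance of \eqref{ROT} with $m+n=2560L+2$, positive probability vectors $\bm{\alpha},\bm{\beta}$, costs in $(-\lambda_1,R_k]$, and label groups with at most ten classes, for which the following statements hold.
\begin{itemize}
\item[{\rm(i)}] The outer iterations $0,\dots,k-1$ take one Newton step each, and iteration $k$ takes at least $2^L$ Newton steps.
\item[{\rm(ii)}] At the start of each of the first $k+2^L$ Newton steps, the generalized Hessian is unique and the current plan $X$ given by \eqref{prox} satisfies $\|\cA X-\bm{b}\|\geq c(m+n)^{-3}$.
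\item[{\rm(iii)}] Statements {\rm(i)} and {\rm(ii)} remain true if every entry of $C,\bm{\alpha},\bm{\beta}$ is changed by at most $\kappa_k^{-5}(1+\sigma_k)^{-1}(1+R_k)^{-1}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec-lower}.
\end{proof}

For the consequences, we impose the conditions under which convergence is proved in \cite{source}.

\begin{assumption}\label{assA}
$\inf_k\sigma_k>0$, $\inf_k\tau_k>0$, and $\tau_{k+1}\leq(1+\eta_k)\tau_k$ for a nonnegative summable sequence $\{\eta_k\}$.
\end{assumption}

\begin{corollary}[\textbf{Exponential complexity}]\label{cor-exp}
Fix inputs of Algorithm \ref{alg} that satisfy Assumption \ref{assA}, and count the Newton steps taken until $\|\cA X-\bm{b}\|<c(m+n)^{-3}$.
\begin{itemize}
\item[{\rm(i)}] Let $\sigma_k=\sigma_0\varrho^k$ with $\varrho>1$. For every large $R$, there is an instance of \eqref{OT} with $m+n=\Theta(\log R)$, squared Euclidean costs in $[0,R]$, and $O(\log R)$ bits per entry, on which the count is $\Omega(R^2/\log^6R)=2^{\Omega(m+n)}$.
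\item[{\rm(ii)}] For arbitrary $\{\sigma_k\}$ and any fixed $\lambda_1,\lambda_2\geq0$, the count is not bounded by any polynomial in the encoding length of the instance.
\end{itemize}
\end{corollary}
\begin{proof}
See Section \ref{sec-lower}.
\end{proof}

We next compare the lower bound with upper bounds. Put $\chi_k:=1+(m+n)\kappa_k$, $\underline{a}:=\tau_k/\sigma_k$ and $\overline{a}:=\chi_k\underline{a}$. Then $\Psi_k$ is $\underline{a}$-strongly convex, its gradient is $\overline{a}$-Lipschitz, and $\underline{a}I\preceq H\preceq\overline{a}I$. The \textit{safeguarded} method replaces $\by+\theta\bd$ by $\by-\nabla\Psi_k(\by)/\overline{a}$ whenever the latter point has a smaller function value. The two upper bounds below follow from standard arguments.

\begin{proposition}\label{prop-upper}
Let $\rho>0$ and $\ell_k:=\log(2\chi_k(1+\tau_k)/\rho)$. On every instance, iteration $k$ of Algorithm \ref{alg} takes $O(\chi_k^2\ell_k/(\mu\delta))$ Newton steps, and that of the safeguarded method takes $O(\chi_k\ell_k)$. Theorem \ref{thm-main} also holds for the safeguarded method.
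\end{proposition}
\begin{proof}
Let $\by^*$ minimize $\Psi_k$, and call $\Psi_k(\by)-\Psi_k(\by^*)$ the gap. The test \eqref{test} holds once $\|\by-\by^*\|\leq\xi\|\by^k-\by^*\|$ with $\xi:=\rho\min\{1,\tau_k^{-1/2}\}/(2\chi_k)$. This is the case once the gap has decreased by the factor $\xi^2/\chi_k$. Let $\Lambda:=\inner{\bd,H\bd}\geq\max\{\underline{a}\|\bd\|^2,\|\nabla\Psi_k(\by)\|^2/\overline{a}\}$. Then $\Psi_k(\by+\theta\bd)\leq\Psi_k(\by)-\theta\Lambda+\frac12\chi_k\theta^2\Lambda$, so the accepted $\theta$ is at least $\delta/\chi_k$. Since $\|\nabla\Psi_k(\by)\|^2$ is at least $2\underline{a}$ times the gap, a Newton step removes at least the fraction $2\mu\delta\chi_k^{-2}$ of the gap, and a gradient step removes at least the fraction $\chi_k^{-1}$. This gives both bounds. The last claim is proved in Section \ref{sec-lower}.
\end{proof}

\begin{remark}[\textbf{Comments on the lower bound}]
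On the instances of Theorem \ref{thm-main}, $\chi_k=\Theta(\kappa_k\log\kappa_k)$. The bound for the safeguarded method is therefore tight up to logarithmic factors. The accelerated gradient method \cite{nesterov} satisfies \eqref{test} after $O(\sqrt{\chi_k}\,\ell_k)$ iterations, so {\sc Ssn} needs nearly the square of that number. The theorem also applies to {\sc Snipal} with its criteria {\rm(A)} and {\rm(B)}, as recalled in \cite[Section 3]{source}. Indeed, {\rm(B)} is \eqref{test} with a varying $\rho<1$, and the first $k$ subproblems are solved exactly, so that the correction in Step 2 has no effect.
\end{remark}

\section{A switching network}\label{sec-net}

Fix $\delta\in(0,1)$. Let $L$ be a large integer, let $N:=1280L+1$, and let $\ep>0$ satisfy $N^62^L\ep\leq\delta$. Let $h$ be the power of $\delta$ with $N^3\ep\leq h<N^3\ep/\delta$, and put $K:=h/\ep$. Then
\begin{equation}\label{scales}
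N^3\leq K<N^3/\delta,\qquad 2^Lh\leq N^{-3}.
\end{equation}
Later, $\ep$ will be $1/\kappa_k$ and $h$ will be the accepted step size. In this section, in the proof of Theorem \ref{thm-main} and in Appendix \ref{app}, the constants in $O(\cdot)$ depend only on $\delta$, the symbol $o(1)$ refers to $L\to\infty$, and $L$ is sufficiently large. Note that $\ep N^a=o(1)$ for every fixed $a$.

\subsection{The graph}

A \textit{cell} of type $\mathsf{Q}$ is a column vertex, its head, joined to a row vertex, its tail. A cell of type $\mathsf{P}$ has one more row vertex, its leaf, joined to the head. A word in the letters $\mathsf{P},\mathsf{Q}$ defines a \textit{chain} of cells in which each tail is joined to the next head. Consider the Thue--Morse words
\[
\mathsf{V}_0:=\mathsf{P},\quad\mathsf{W}_0:=\mathsf{Q},\quad
\mathsf{V}_{i+1}:=\mathsf{V}_i\mathsf{W}_i,\quad\mathsf{W}_{i+1}:=\mathsf{W}_i\mathsf{V}_i,
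\]
and put $\mathsf{V}:=\mathsf{V}_9$ and $\mathsf{W}:=\mathsf{W}_9$. Each has 256 cells of each type, hence 1280 vertices. The word $\mathsf{V}$ begins with $\mathsf{P}$, and $\mathsf{W}$ begins with $\mathsf{Q}$.

The graph consists of two columns $A_0,B_0$ and of levels $l=1,\dots,L$. Level $l$ contains
\begin{itemize}
\item a chain $\mathsf{V}$, whose first head, leaf and tail are called $A_l$, $A_l'$ and $p_l$, and whose last tail is joined to $A_{l-1}$;
\item a chain $\mathsf{W}$, whose first head, first tail and second head are called $B_l$, $B_l'$ and $q_l$, and whose last tail is joined to $B_{l-1}$;
\item two further edges $(p_l,B_l)$ and $(A_l',q_l)$.
\end{itemize}
The four \textit{switch edges} of level $l$ form two pairs:
\[
\text{straight: }~e_l^+:=(p_l,A_l),~~e_l^-:=(B_l',q_l);\qquad\text{crossed: }~(p_l,B_l),~~(A_l',q_l).
\]
All other edges are \textit{fixed}. The graph has $2N$ vertices. Every vertex meets between one and three fixed edges, rows have degree at most three, and columns have degree at most four. The involution $\iota_l$ that exchanges $A_l$ with $B_l$ and $A_l'$ with $B_l'$ exchanges the straight and crossed pairs.

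For $t\in\mathbb{Z}$ and $0\leq l\leq L$, let $\pi_l(t):=(-1)^{\lfloor t/2^l\rfloor}$. Level $l$ is \textit{straight} at time $t$ if $\pi_l(t)=\pi_{l-1}(t)$, and \textit{crossed} otherwise. It changes position between $t-1$ and $t$ exactly when $t\equiv2^{l-1}\pmod{2^l}$. Let $E_t$ consist of the fixed edges and the current pair of each level.

The edges $E_t$ form two trees with $N$ vertices each, which we call \textit{rails}. A rail starts at $A_L$ or $B_L$, passes through one word $\mathsf{V}$ or $\mathsf{W}$ in each level, and ends at $A_0$ or $B_0$. (In a crossed level, $B_l$ with the leaf $B_l'$ begins the word $\mathsf{V}$, and $A_l,A_l'$ begin the word $\mathsf{W}$.) We give the sign $\pi_L(t)$ to the rail through $A_L$ and the opposite sign to the other rail. Then the rail through $A_l$ has sign $\pi_l(t)$ for every $l$. The \textit{outer side} of a switch edge in $E_t$ is the part of its rail that precedes it. For both edges of level $l$, it has
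\[
N_l:=1280(L-l)+2
\]
vertices, and $2\leq N_l\leq N-2$.

\subsection{The quadratic models}

For a vector $\phi$ indexed by the vertices and an edge $e=(i,j)$, put $w_e(\phi):=\phi_i-\phi_j-c_e$. Here $c_e=0$ on fixed edges, $c_e=c_l^+$ on both switch edges at $p_l$, and $c_e=c_l^-$ on both switch edges at $q_l$. We parametrize these offsets by
\begin{equation}\label{box}
\ep c_l^\pm=g_l\pm(S_l-S_{l-1}),\qquad S_0:=0,\qquad 0\leq g_l\leq2\vartheta_l,\quad|S_l|\leq N\vartheta_l,
\end{equation}
where
\[
\vartheta_l:=\frac{1-(1-h)^{2^{l-1}}}{1+(1-h)^{2^{l-1}}}\in\big[h/2,\;2^{l-1}h\big].
\]
By \eqref{scales}, every $(g,S)$ in the box \eqref{box} satisfies
\begin{equation}\label{small}
\textstyle\sum_l(g_l+|S_l|)=O(N^{-2}),\qquad\text{and also}\qquad\ep N^3\leq2\vartheta_l .
\end{equation}

The quadratic model at time $t$ is
\begin{equation}\label{model}
\begin{aligned}
\Phi_t(\phi)&:=\frac12\sum_{e\in E_t}w_e(\phi)^2+\frac{\ep}{2}\|\phi\|^2-\inner{f(t),\phi},\\
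\inner{f(t),\phi}&:=\pi_L(t)N(\phi_{A_L}-\phi_{B_L})-\sum_{l=1}^L\big(a_l^+c_l^+\phi_{p_l}-a_l^-c_l^-\phi_{q_l}\big).
\end{aligned}
\end{equation}
To define $a_l^+$, take the terms of $\Phi_0$ that involve the outer side of $e_l^+$ and minimize their sum over the variables on that side. The result is a quadratic function of $\phi_{p_l}$, and $a_l^+$ is its second derivative. The number $a_l^-$ is defined in the same way from $e_l^-$ and $\phi_{q_l}$. These numbers do not depend on the offsets or on $f$, so the definition is not circular. The last sum in \eqref{model} cancels the effect of the offsets of level $l$ on all lower levels.

Let $\wh\phi(t)$ be the minimizer of $\Phi_t$. It is periodic in $t$. We put
\begin{equation}\label{avg}
\phi(t):=h\sum_{i\geq1}(1-h)^{i-1}\wh\phi(t-i),\qquad\text{so that}\qquad\phi(t+1)=\phi(t)+h\big(\wh\phi(t)-\phi(t)\big).
\end{equation}
This is a Newton iteration with step size $h$ and prescribed active sets $E_t$. We must choose the offsets so that the prescribed sets are the true ones. For an affine function $y$ of $\phi$, we write $y(t):=y(\phi(t))$ and $\wh y(t):=y(\wh\phi(t))$. Besides $w_e$, we use $D_l:=\phi_{A_l}-\phi_{B_l}$ and $D_l':=\phi_{A_l'}-\phi_{B_l'}$. The next two lemmas hold uniformly on the box \eqref{box}.

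\begin{lemma}[\textbf{Newton points}]\label{lem-rigid}
For all $t$, we have $\|\wh\phi(t)\|_\infty\leq2/\ep$ and $\wh w_e(t)=O(N)$ for $e\in E_t$. Both $\ep\wh D_l(t)$ and $\ep\wh D_l'(t)$ equal $2\pi_l(t)+o(1)$. If level $l$ is straight at time $t$, then, with $\pi:=\pi_{l-1}(t)$ and $\Gamma_l(t):=\pi\sum_{i=1}^l\pi_{i-1}(t)g_i$,
\begin{align}
\ep\wh D_l(t),\ \ep\wh D_l'(t)&=2\big(\pi-\Gamma_l(t)\big)+O(\ep N^2),\label{Dhat}\\
\wh w_{e_l^\pm}(t)&=-N\pi+N_l\big(\pi-\Gamma_l(t)\mp S_l\big)+O(\ep N^3).\label{what}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{lemma}[\textbf{Self-similarity}]\label{lem-sym}
For every vertex $z$ of level $l$ and all $t,s\in\mathbb{Z}$,
\[
\wh\phi_z(t+2^ls)=\wh\phi_{\iota_l^s(z)}(t)+O(N^2\ep^3),\qquad
\phi_z(t+2^ls)=\phi_{\iota_l^s(z)}(t)+O(N^2\ep^3).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The error in Lemma \ref{lem-sym} does not grow with $s$. It is therefore enough to tune one switching event per level.

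\begin{proposition}[\textbf{The counter}]\label{prop-counter}
There is a point $(g,S)$ in the box \eqref{box} such that the following statements hold for all $t\in\mathbb{Z}$ and all switch edges $e$.
\begin{itemize}
\item[{\rm(i)}] If $e\in E_t$, then $\ep^2/2\leq w_e(t)\leq O(N)$. If $e\notin E_t$, then $w_e(t)\leq-\ep^2/2$.
\item[{\rm(ii)}] If $e\in E_{t+1}\setminus E_t$, then $\wh w_e(t)\geq1/\ep$ and $w_e(t+1)\leq1$.
\end{itemize}
\end{proposition}
\begin{proof}
Consider a level $l$, and abbreviate $U:=2^{l-1}$, $w^\pm:=w_{e_l^\pm}$, $D:=D_l$, $D':=D_l'$ and $\vartheta:=\vartheta_l$. The level is straight for $-U\leq t<U$ and crossed for $U\leq t<3U$.

\textbf{Step 1: the values at time $U$.} Let $\EE$ denote the average over $t\in\{-U,\dots,U-1\}$ with weights proportional to $(1-h)^{-t}$. Put $\omega:=(1-h)^{2U}$ and $r:=\omega/(1+\omega)\in[\frac13,\frac12]$. By \eqref{avg}, every affine function $y$ satisfies
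\begin{equation}\label{life}
y(U)=\omega\,y(-U)+(1-\omega)\,\EE\wh y .
\end{equation}
Up to errors $O(N^2\ep^3)$, Lemma \ref{lem-sym} gives
\[
D(-U)=-D(U),\quad D'(-U)=-D'(U),\quad w^+(-U)=w^+(U)+D(U),\quad w^-(-U)=w^-(U)+D'(U).
\]
With \eqref{life}, the first relation gives $D(U)=\frac{1-\omega}{1+\omega}\EE\wh D$ up to the same error, and the second gives the analogous formula for $D'$. We now apply \eqref{life} to $w^\pm$ and divide by $1-\omega\geq h$ to obtain
\begin{equation}\label{wU}
w^+(U)=r\,\EE\wh D+\EE\wh w^++O(\ep^2),\qquad w^-(U)=r\,\EE\wh D'+\EE\wh w^-+O(\ep^2).
\end{equation}
While the level is straight, the optimality conditions of $\Phi_t$ at $A_l'$ and $B_l'$ read $(1+\ep)\wh\phi_{A_l'}=\wh\phi_{A_l}$ and $(1+\ep)\wh\phi_{B_l'}=\wh\phi_{B_l}-\wh w^-$. Hence
\begin{equation}\label{leaf}
\wh D'-\wh D=\wh w^--\ep\wh D' .
\end{equation}
The sign $\pi_{l-1}$ is $-1$ on $[-U,0)$ and $+1$ on $[0,U)$, so $\EE\pi_{l-1}=\vartheta$. For $i<l$, the sign $\pi_{i-1}$ is $U$-periodic. As the weights are geometric, $\EE[\pi_{l-1}\pi_{i-1}]=\vartheta\,\EE\pi_{i-1}$. Thus, by \eqref{small},
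\begin{equation}\label{xdef}
x:=\EE[\pi_{l-1}-\Gamma_l]=\vartheta-g_l+O(\vartheta N^{-2}),\qquad\text{and in particular}\quad|x|\leq2\vartheta .
\end{equation}
Substituting \eqref{Dhat}, \eqref{what} and \eqref{leaf} in \eqref{wU}, we arrive at
\begin{align}
\EE\wh w^\pm&=-N\vartheta+N_l(x\mp S_l)+O(\ep N^3),\label{mean}\\
\ep\,\big(w^+(U)+\ep^2\big)&=2rx+O(\ep N^2),\label{eq1}\\
w^-(U)-w^+(U)&=(2+r)N_lS_l-rN\vartheta+r(N_l-2)x+O(\ep N^3).\label{eq2}
\end{align}

\textbf{Step 2: the choice of the offsets.} The left-hand sides of \eqref{eq1} and \eqref{eq2}, for $l=1,\dots,L$, are continuous functions of $(g,S)$. By \eqref{xdef} and $\ep N^2\leq2\vartheta/N$, expression \eqref{eq1} is positive on the face $g_l=0$ and negative on the face $g_l=2\vartheta$. On the faces $S_l=\pm N\vartheta$, the first term on the right of \eqref{eq2} has absolute value at least $4N\vartheta$, while the other terms contribute at most $\frac32N\vartheta+O(\vartheta)$. So \eqref{eq2} has the sign of $S_l$ there. The Poincar\'e--Miranda theorem gives a point of the box at which
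\[
w^+(U)=w^-(U)=-\ep^2\qquad\text{for every level}.
\]
We fix this point. Now \eqref{eq1} gives $x=O(\ep N^2)$, and then \eqref{eq2} gives $N_lS_l=\frac{r}{2+r}N\vartheta+O(\vartheta)$. Since $0<\frac{r}{2+r}\leq\frac15$, it follows from \eqref{mean} that
\[
-2N\vartheta\leq\EE\wh w^\pm\leq-\tfrac45N\vartheta+O(\vartheta)\leq-2h .
\]
Using \eqref{life} once more, we conclude that
\begin{equation}\label{land}
h^2\leq w^\pm(-U)\leq\tfrac12 .
\end{equation}

\textbf{Step 3: the signs over one period.} Let $w$ be $w^+$ or $w^-$. By \eqref{what}, \eqref{small} and $N-N_l\geq2$, we have $\wh w\geq1$ on $[-U,0)$ and $\wh w\leq-1$ on $[0,U)$. On $[U,3U)$, the crossed edges have the values $\wh w^++\wh D$ and $\wh w^-+\wh D'$, which are $O(N)$. Hence $\ep\wh w=-2+o(1)$ on $[U,2U)$ and $\ep\wh w=2+o(1)$ on $[2U,3U)$. We use the recursion $w(t+1)=(1-h)w(t)+h\wh w(t)$ on each of these four intervals.
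\begin{itemize}
\item Forward from \eqref{land}, it gives $w\geq h^2$ on $[-U,0]$.
\item Backward from $w(U)=-\ep^2$, it gives $w\geq h-\ep^2\geq h^2$ on $[0,U)$.
\item Forward from $w(U)=-\ep^2$, it gives $w\leq-\ep^2$ on $[U,2U]$.
\item Backward from $w(3U)=w(-U)+O(N^2\ep^3)\leq1$, it gives $w\leq1-K$ on $[2U,3U)$.
\end{itemize}
Also $w=O(N)$ on $[-U,U)$, because $\wh w=O(N)$ there. This proves (i) and (ii), with room to spare, for the straight edges and $-U\leq t<3U$. Since $N^2\ep^3=o(\ep^2)$, Lemma \ref{lem-sym} extends both statements to all four edges and all $t$.
\end{proof}

\section{A hard optimal transport instance}\label{sec-lower}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Put $\ep:=1/\kappa_k$, and let $L$ be the largest integer with $N^62^L\ep\leq\delta$. Then $2^L$ lies in the stated range, and $L$ is large if $\kappa_*$ is large. We take the network of Section \ref{sec-net} with the offsets of Proposition \ref{prop-counter}. By \eqref{avg} and Lemma \ref{lem-rigid}, $\|\phi(t)\|_\infty\leq2/\ep$, and $w_e(t)=O(N)$ on fixed edges.

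\textbf{Step 1: a piecewise quadratic function.} Let $\bar w_e:=w_e+N^2$ on fixed edges and $\bar w_e:=w_e$ on switch edges. Define $\bar f$ by $\inner{\bar f,\phi}=\inner{f(0),\phi}+N^2\sum_{e\text{ fixed}}w_e(\phi)$, and put
\[
\Phi(\phi):=\frac12\sum_e\big(\bar w_e(\phi)\big)_+^2+\frac\ep2\|\phi\|^2-\inner{\bar f,\phi}.
\]
A fixed edge with $w_e>-N^2$ contributes $\frac12w_e^2$ plus a constant. Moreover, $f(t)=f(0)$ for $0\leq t<2^L$. For these $t$, Proposition \ref{prop-counter}(i) shows that $\Phi-\Phi_t$ is constant near $\phi(t)$.

Next, set
\[
\gamma:=\frac{\bar f-\ep\phi(0)}{1-h},\qquad\psi:=\phi(0)-K\gamma .
\]
Then $\bar f-\ep\psi=\gamma$, and so, up to a constant,
\begin{equation}\label{centered}
\Phi(\phi)=\frac12\sum_e\big(\bar w_e(\phi)\big)_+^2-\inner{\gamma,\phi-\psi}+\frac\ep2\|\phi-\psi\|^2 .
\end{equation}
We have $\|f(0)\|_\infty=O(N)$, and every vertex meets one to three fixed edges. Hence $\gamma$ is positive on rows and negative on columns, with $N^2/2\leq|\gamma_z|\leq4N^2$. Summing the optimality conditions of $\Phi_t$ gives $\ep\sum_z\wh\phi_z(t)=\sum_zf_z(t)=\sum_z\bar f_z$ for every $t\in\mathbb{Z}$. Therefore $\sum_z\gamma_z=0$. Finally, for every edge $e=(i,j)$,
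\begin{equation}\label{inactive}
-O(1/\ep)\leq\bar w_e(\psi)=\bar w_e(\phi(0))-K(\gamma_i-\gamma_j)\leq2N^2-KN^2<0 .
\end{equation}

\textbf{Step 2: the line search.} We claim that the Newton steps for $\Phi$ from $\psi$ visit $\phi(0),\phi(1),\dots,\phi(2^L-1)$. Let $\bd$ be the Newton direction and $\Lambda:=-\inner{\nabla\Phi,\bd}$. It suffices to show that the step size $h$ decreases $\Phi$ by at least $h\Lambda/2$ and that the step size $h/\delta$ increases $\Phi$. Convexity then excludes all larger step sizes.

At $\psi$, we have $\bd=\gamma/\ep$ by \eqref{centered} and \eqref{inactive}. So $\psi+h\bd=\phi(0)$, and $h\Lambda=K\|\gamma\|^2$ is of order $KN^5$. The step size $\theta$ changes $\Phi$ by $-(\theta-\theta^2/2)\Lambda$ plus the edge sum in \eqref{centered}. That sum is $O(N^5)$ for $\theta=h$. For $\theta=h/\delta$, every fixed edge has $\bar w_e\geq(\delta^{-1}-1)KN^2$, so the sum is at least of order $K^2N^5$. Both requirements follow.

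At $\phi(t)$ with $0\leq t\leq2^L-2$, we have $\bd=\wh\phi(t)-\phi(t)$, so $\phi(t)+h\bd=\phi(t+1)$. Exactly one level changes position between $t$ and $t+1$. Let $e$ be one of the two edges of $E_{t+1}\setminus E_t$. By Proposition \ref{prop-counter}, $\wh w_e(t)-w_e(t)\geq1/\ep$, whence $\|\bd\|\geq1/(2\ep)$. Since $\nabla^2\Phi_t\succeq\ep I$ and $\Lambda=\sum_{e'\in E_t}(\wh w_{e'}(t)-w_{e'}(t))^2+\ep\|\bd\|^2$, we get
\begin{equation}\label{decr}
\|\nabla\Phi(\phi(t))\|\geq\tfrac12,\qquad K/4\leq h\Lambda\leq O(KN).
\end{equation}
At $\phi(t+1)$, each of the two entering edges adds at most $\frac12$ to the model $\Phi_t$, and dropping the two leaving edges only lowers the value. Thus
\[
\Phi(\phi(t+1))-\Phi(\phi(t))\leq-(h-h^2/2)\Lambda+1\leq-\tfrac34h\Lambda .
\]
On the segment from $\phi(t)$ to $\wh\phi(t)$, all edges of $E_t$ have $w_{e'}=O(N)$. Taking positive parts therefore has no effect on the fixed edges and lowers the model by $O(N^3)$ on the switch edges. At the step size $h/\delta$, we have $w_e\geq(\delta^{-1}-1)K$. By \eqref{scales} and \eqref{decr},
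\[
\Phi\big(\phi(t)+\tfrac h\delta\bd\big)-\Phi(\phi(t))\geq-O(KN)-O(N^3)+\tfrac12(\delta^{-1}-1)^2K^2\geq1 .
\]
This proves the claim. All these iterates, and the trial points with step size $h/\delta$, satisfy
\begin{equation}\label{near}
\ep\|\phi-\psi\|_\infty=O(hN^2+2^Lh)=O(N^{-3}).
\end{equation}

\textbf{Step 3: the data.} Let $M$ be the sum of $\gamma$ over the rows, which is of order $N^3$. Put $\wh\sigma:=\sigma_k/(1+\lambda_2\sigma_k)$ and $T:=R_{k-1}$, with $R_{-1}:=0$. Note that $\ep\wh\sigma=\tau_k/\sigma_k$. Define
\begin{equation}\label{data}
\alpha_i:=\frac{\gamma_i}{M},\qquad\beta_j:=-\frac{\gamma_j}{M},\qquad
C_{ij}:=T(\alpha_i+\beta_j)+
\begin{cases}
-\lambda_1-\dfrac{\bar w_e(\psi)}{\wh\sigma M},&e=(i,j)\text{ is an edge},\\[8pt]
\dfrac{3}{\ep\wh\sigma M},&\text{otherwise}.
\end{cases}
\end{equation}
Then $\bm{\alpha},\bm{\beta}$ are probability vectors with entries of order $1/N$, and \eqref{inactive} gives $-\lambda_1<C_{ij}\leq R_k$. Each row shares a neighbor with at most nine other rows. A greedy coloring therefore divides the rows into at most ten classes so that every label group contains at most one edge of the graph.

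\textbf{Step 4: the first $k$ outer iterations.} Let $\by=T'\bm{b}$ with $0\leq T'\leq T$. The entries of $\cA^*\by-C$ are less than $\lambda_1$ on edges and negative elsewhere. By \eqref{prox}, if $X^i=0$, then $X_i(\cdot)$ vanishes near this segment. Suppose that $i<k$, $X^i=0$ and $\by^i=R_{i-1}\bm{b}$. At $\by^i$, the left side of \eqref{test} is $\|\bm{b}\|$ and the right side is zero. The Newton direction is $(\sigma_i/\tau_i)\bm{b}$. The unit step is accepted because $\mu<\frac12$, and it reaches the minimizer of $\Psi_i$. Hence $X^{i+1}=0$ and $\by^{i+1}=R_i\bm{b}$. By induction, $X^k=0$ and $\by^k=T\bm{b}$.

\textbf{Step 5: iteration $k$.} Substitute
\[
u_i=T\alpha_i+\frac{\phi_i-\psi_i}{\wh\sigma M},\qquad v_j=T\beta_j-\frac{\phi_j-\psi_j}{\wh\sigma M}.
\]
On the cube $\|\phi-\psi\|_\infty\leq1/\ep$, the entries of $\cA^*\by-C$ off the edges are negative. By \eqref{prox}, $X_k(\by)$ vanishes there and equals $(\bar w_e)_+/M$ on the edges. Comparing gradients with \eqref{centered}, we see that $\Psi_k=\Phi/(\wh\sigma M^2)$ up to a constant on this cube. Newton steps are invariant under this substitution and scaling. By \eqref{near} and the convexity of $\Psi_k$, the inner iterates are those of Step 2 as long as \eqref{test} fails. No $\bar w_e$ vanishes at these iterates, so the generalized Hessians are unique.

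In the new variables, since $\tau_k/\sigma_k^2\leq\ep$, the test \eqref{test} implies
\[
\|\nabla\Phi(\phi)\|^2\leq\ep^2\|\phi-\psi\|^2+\ep\sum_e(\bar w_e)_+^2 .
\]
At the $2^L$ points $\psi,\phi(0),\dots,\phi(2^L-2)$, the right side is $O(N^{-5}+\ep N^5)=o(1)$. The left side is at least $\frac14$, by \eqref{decr} and $\nabla\Phi(\psi)=-\gamma$. So a Newton step is taken from each of them, which proves (i). At the same points,
\[
\|\cA X_k(\by)-\bm{b}\|=\|\nabla\Phi(\phi)-\ep(\phi-\psi)\|/M\geq1/(3M).
\]
In the earlier iterations this residual equals $\|\bm{b}\|$. This proves (ii).

\textbf{Step 6: perturbations.} Keep $M$ fixed. As a function of $\phi-\psi$, expression \eqref{centered} is determined by $\gamma$ and the numbers $\bar w_e(\psi)$. By \eqref{data}, a perturbation as in (iii) changes each of them by at most $2M\ep^5$, hence by at most $\ep^4$ in the Euclidean norm. The minimizer of each quadratic piece then moves by $O(\ep^3)$. With the same pieces and step sizes, the iterates and trial points are convex combinations of $\psi$ and these minimizers, so they also move by $O(\ep^3)$. The sign conditions above hold with margin $\ep^2/2$. The inequalities for the line search, the test and the residual hold with margins bounded away from zero, and their two sides change by $o(1)$. All of them persist, which proves (iii).
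\end{proof}

\begin{proof}[Proof of the last claim of Proposition \ref{prop-upper}]
In the units of $\Phi$, convexity shows that the gradient step decreases the objective by at most $\|\nabla\Phi\|^2/(2N)$. At $\phi(t)$, the entries of $\nabla\Phi=\nabla\Phi_t$ are $O(N)$, so this decrease is $O(N^2)$, whereas the Newton step gains at least $K/8\geq N^3/8$. At $\psi$, the two amounts are $\|\gamma\|^2/(2N)$ and at least $K\|\gamma\|^2/2$. In the first $k$ iterations the Newton step is exact. The safeguard is therefore never used.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-exp}]
\textbf{Statement (i).} Let $k$ be the largest index with $R_k\leq R$. Then $\sigma_k$ and $T$ are of order $R$, and $\kappa_k$ is of order $R^2$. By Theorem \ref{thm-main}(iii), we may round the data to $O(\log R)$ bits while keeping both total masses equal to one and the costs in $[0,R]$. Form the symmetric matrix of order $m+n$ with diagonal $T\bm{b}$, with entry $-\frac12(C_{ij}-T(\alpha_i+\beta_j))$ between row $i$ and column $j$, and with zeros elsewhere. By \eqref{inactive} and \eqref{data}, its diagonal entries are of order $R/N$ and its other entries are $O(R/N^3)$. It is diagonally dominant, hence the Gram matrix of points $\bm{p}_i,\bm{q}_j\in\mathbb{R}^{m+n}$. These satisfy $\|\bm{p}_i-\bm{q}_j\|^2=C_{ij}$.

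\textbf{Statement (ii).} If $\{\sigma_k\}$ is bounded, take $m=n=1$ and a large integer cost $R$. As in Step 4, the plan remains zero for $\Omega(R)$ outer iterations, each with one Newton step. Otherwise, take $k$ with $\sigma_k=\max_{i\leq k}\sigma_i$ large. Then $R_k=O((k+1)\sigma_k)$, and $\kappa_k$ lies between constant multiples of $\sigma_k$ and $\sigma_k^2$. After rounding, Theorem \ref{thm-main} gives an instance of encoding length $O(\log^3((k+1)\sigma_k))$ that needs at least $k+\sqrt{\sigma_k}$ Newton steps.
\end{proof}

\section{A smoothed upper bound}\label{sec-smooth}

The instances of Section \ref{sec-lower} are tuned to exponential precision. We now show that such tuning is necessary for \eqref{OT}. Let $C_{ij}$ and $Y_{ij}$, for $1\leq i\leq m$ and $1\leq j\leq n$, be independent random variables in $[0,1]$ whose densities are at most $\varphi$. Let $\bm{\alpha},\bm{\beta}$ be the marginals of $Y/\sum_{ij}Y_{ij}$. The densities are otherwise arbitrary, so each entry may be an adversarial value plus uniform noise of width $1/\varphi$.

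\begin{theorem}[\textbf{Smoothed complexity of the ciPALM}]\label{thm-smooth}
Let $\lambda_1=\lambda_2=0$, let Assumption \ref{assA} hold, and let $\sigma_k=\sigma_0\varrho^k$ with $\varrho>1$ and $0<\varrho\rho<\sqrt{1-\rho^2}$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, the following holds for all $\mathtt{tol}\in(0,1)$. Algorithm \ref{alg} comes within distance $\mathtt{tol}$ of the set $\Omega$ of primal-dual solutions after
\[
\big((m+n)\varphi/\zeta\big)^{O(1)}+O\big(\sqrt{\log(1/\mathtt{tol})}\big)
\]
Newton steps. The constants depend only on the inputs of Algorithm \ref{alg}.
\end{theorem}

The values $\varrho=1.5$ and $\rho=0.01$ used in \cite{source} satisfy this condition. The first step of the proof is an isolation argument of the kind used in \cite{mvv,gsw}.

\begin{proof}
\textbf{Step 1: nondegeneracy.} Almost surely, no nontrivial partial sums of $\bm{\alpha}$ and $\bm{\beta}$ coincide, and no cycle has zero alternating cost. The first property makes the support of every feasible plan connected and spanning. The second makes the entries with zero reduced cost a forest. Hence the optimal plan $X^*$ is unique, its support is a spanning tree $\mathcal{T}$, and the reduced costs $C-\cA^*\by^*$ are unique and positive off $\mathcal{T}$.

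Fix all data except $C_{ij}$. If the reduced cost of $(i,j)$ is positive, then increasing $C_{ij}$ increases it by the same amount. It therefore lies in $(0,\Delta]$ with probability at most $\varphi\Delta$. Likewise, for the unnormalized marginals of $Y$, a positive entry $(i,j)$ of the optimal plan increases by the same amount as $Y_{ij}$. Since $\sum Y_{ij}\leq mn$, we have $X^*_{ij}\in(0,\Delta]$ with probability at most $mn\varphi\Delta$. Take $\Delta:=\zeta/(2\varphi m^2n^2)$. With probability at least $1-\zeta$, all entries of $X^*$ on $\mathcal{T}$ and all reduced costs off $\mathcal{T}$ exceed $\Delta$. We assume this from now on.

\textbf{Step 2: the outer loop.} Write $\bz^k:=(\by^k,X^k)$, $\wt\bz^{k+1}:=(\wt\by^{k+1},X^{k+1})$ and $\|(\by,X)\|_k^2:=\tau_k\|\by\|^2+\|X\|_F^2$. Let $r_k$ be the distance from $\bz^k$ to $\Omega$ in this norm. It is shown in \cite[Section 3 and Appendix A]{source}, following \cite{ss}, that for all $\bz^*\in\Omega$,
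\begin{equation}\label{hpe}
\begin{gathered}
\|\bz^{k+1}-\wt\bz^{k+1}\|_k\leq\rho\|\wt\bz^{k+1}-\bz^k\|_k,\\
\|\bz^{k+1}-\bz^*\|_k^2+(1-\rho^2)\|\wt\bz^{k+1}-\bz^k\|_k^2\leq\|\bz^k-\bz^*\|_k^2 .
\end{gathered}
\end{equation}
In particular, $r_k=O(r_0)=O((m+n)^{3/2})$ and $\|\bz^{k+1}-\bz^k\|_k=O(r_k)$. By \eqref{prox} and Step 2 of Algorithm \ref{alg}, $\wt\bz^{k+1}$ is a primal-dual solution of the transportation problem with data
\[
\bm{b}+\frac{\tau_k}{\sigma_k}(\by^k-\by^{k+1}),\qquad C-\frac{X^k-X^{k+1}}{\sigma_k}.
\]
Let $s_k=O((m+n)r_k/\sigma_k)$ be the entrywise $\ell_1$-norm of this perturbation. The flows, the reduced costs and the suitably normalized potentials of the basis $\mathcal{T}$ change by at most $s_k$. If $s_k<\Delta$, this basis gives the only solution of the perturbed problem, up to the constant shift of the potentials. Then $\wt\bz^{k+1}$ is within $O(\sqrt{m+n}\,s_k)$ of $\Omega$. Together with \eqref{hpe}, this yields a number $P=((m+n)/\Delta)^{O(1)}$ such that
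\begin{equation}\label{contr}
r_{k+1}\leq(1+\eta_k)\Big(\frac{\rho}{\sqrt{1-\rho^2}}+\frac{P}{\sigma_k}\Big)r_k\qquad\text{whenever }\sigma_k\geq P .
\end{equation}
The term containing $\rho$ is absent if the subproblem is solved exactly. By the condition on $\varrho$, the product $\sigma_kr_k$ decreases geometrically after $O(\log((m+n)/\Delta))$ iterations. Hence, for any fixed $c'>0$, there is $k_0=O(\log((m+n)/\Delta))$ such that for all $k\geq k_0$,
\[
\sigma_kr_k\leq\frac{c'\Delta}{\sqrt{m+n}},\qquad\sigma_k\geq1,\qquad r_{k+1}\leq r_k,\qquad\frac{(1+\eta_k)P}{\sigma_k}\leq\varrho^{k_0-k}.
\]
By Proposition \ref{prop-upper}, the iterations $k<k_0$ take $((m+n)/\Delta)^{O(1)}$ Newton steps in total.

\textbf{Step 3: the remaining iterations.} Let $k\geq k_0$, and let $(\by^*,X^*)$ be the point of $\Omega$ nearest to $\bz^k$. Let $F(\by)$ be the restriction of $X^k-X^*+\sigma_k\cA^*(\by-\by^*)$ to $\mathcal{T}$. Consider the convex set of all $\by$ for which $X^k+\sigma_k(\cA^*\by-C)$ is positive on $\mathcal{T}$ and negative elsewhere. On this set, $2\sigma_k\Psi_k$ equals $\|F(\by)\|^2+\tau_k\|\by-\by^k\|^2$ plus a constant. The minimizer $\by^+$ of this quadratic satisfies
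\[
\|F(\by^+)\|^2+\tau_k\|\by^+-\by^k\|^2\leq\|F(\by^k)\|^2=O\big((c'\Delta)^2\big).
\]
For small $c'$, both $\by^k$ and $\by^+$ therefore lie in the set. So either \eqref{test} holds at $\by^k$ and no Newton step is taken, or one unit step solves the subproblem exactly. By \eqref{contr}, the $i$-th iteration of the second kind multiplies $r_k$ by at most $\varrho^{1-i}$. Thus $O(1+\sqrt{\log(1/\mathtt{tol})})$ further Newton steps suffice.
\end{proof}

\section{Conclusions}\label{sec-conc}

We have shown that the ciPALM can take exponentially many Newton steps on classical and group-quadratic regularized OT problems, although each Newton matrix along the hard trajectory is only a shifted Laplacian of a forest. Total unimodularity, sparse Newton systems and fast local convergence therefore do not imply a polynomial bound. For classical OT, random perturbation of the data does imply one. Our constants are not optimized, the hard instances require high-precision arithmetic, and we make no claim about running times at practical sizes.

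Several questions remain. First, the construction uses the discrete step sizes of the backtracking rule. It does not cover exact or Wolfe line searches, and we do not know whether they give a polynomial method on OT. It also does not cover data-dependent warm starts, such as the ADMM phase in the experiments of \cite{source}, or penalties that react to the inner iteration count. Second, without the safeguard, the worst-case exponent of $\kappa_k$ is only located between one and two. Third, the smoothed bound is open for $\lambda_1>0$ and for perturbations of the support points instead of the cost entries.

\appendix

\section{Missing proofs in Section \ref{sec-net}}\label{app}

Both proofs use the elimination of the variables of $\Phi_t$ along a rail, starting from its outer end. The state $(a,F)$ at a head or tail $z$ records the contribution $\frac a2\phi_z^2-F\phi_z$ of the terms processed so far. On the rail with sign $s$, the initial state is $(0,sN)$. There are three operations.
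\begin{itemize}
\item Including the term $\frac\ep2\phi_z^2$ replaces $a$ by $a+\ep$.
\item Eliminating a leaf replaces $a$ by $a+\ep/(1+\ep)$.
\item Eliminating $\phi_z$ across an edge term $\frac12(\phi_{z'}-\phi_z-c)^2$ gives the following state at $z'$:
\begin{equation}\label{elim}
a'=\frac{a}{1+a},\qquad F'=\frac{F}{1+a}+a'c .
\end{equation}
\end{itemize}
Here $c=c_l^+$ if $z'=p_l$, $c=-c_l^-$ if $z'=q_l$, and $c=0$ otherwise. The numbers $a_l^\pm$ are the values of $a'$ at $p_l$ and $q_l$ for $t=0$. At these vertices, the linear term of \eqref{model} changes the summand $a'c$ in \eqref{elim} into $(a'-a_l^\pm)c$. We always have $0\leq a\leq\ep N$, and crossing an edge lowers $a$ by at most $a^2$. Hence
\begin{equation}\label{aapprox}
a_l^\pm=\ep N_l+O(\ep^2N^3).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem-rigid}]
Fix $t$ and the rail with sign $s$. Let $O_i$ be the outer side of its switch edge in level $i$, so that $O_L\subset\dots\subset O_1$ and $|O_i|=N_i$. Put $o_i:=\ep c_i^+$ if the rail contains $p_i$, and $o_i:=-\ep c_i^-$ if it contains $q_i$. The first case occurs exactly when $s=\pi_{i-1}(t)$. By \eqref{box} and \eqref{small},
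\begin{equation}\label{osum}
\sum_{i\leq l}o_i=S_l+s\sum_{i\leq l}\pi_{i-1}(t)g_i,\qquad\sum_i|o_i|=O(N^{-2}).
\end{equation}
Define $\bar\phi$ on the rail by $\ep\bar\phi_z:=s-\sum_{i:\,z\in O_i}o_i$. Then $w_e(\bar\phi)=0$ on all edges of the rail. Hence $\xi:=\wh\phi(t)-\bar\phi$ solves
\[
(\mathcal{L}+\ep I)\xi=\nu,\qquad\nu:=f(t)-\ep\bar\phi,
\]
where $\mathcal{L}$ is the Laplacian of the rail. On the rail, $f(t)$ equals $sN$ at the first vertex, $-(a_i^\pm/\ep)o_i$ at $p_i$ or $q_i$, and zero elsewhere. From \eqref{aapprox} and \eqref{osum}, we obtain
\begin{equation}\label{nusum}
\|\nu\|_1=O(N),\qquad\sum_z\nu_z=O(\ep N),\qquad\sum_{z\in O_l}\nu_z=sN-N_l\Big(s-\sum_{i\leq l}o_i\Big)+O(\ep N).
\end{equation}
The matrix $\ep(\mathcal{L}+\ep I)^{-1}$ is doubly stochastic, so $\|\ep\xi\|_1=O(N)$. For an edge $e=(i,j)$ of the rail, $\wh w_e(t)=\xi_i-\xi_j$. Summing the equations over one side of $e$ shows that $\wh w_e(t)$ equals the sum of $\nu-\ep\xi$ over the side containing the row $i$, and minus that sum over the other side. Thus $\wh w_e(t)=O(N)$. The mean of $\xi$ is $\sum_z\nu_z/(\ep N)=O(1)$, so $\|\xi\|_\infty=O(N^2)$ and
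\[
\ep\wh\phi_z(t)=\ep\bar\phi_z+O(\ep N^2)=s+o(1).
\]
The vertices $A_l,A_l'$ lie on the rail with sign $\pi_l(t)$, and $B_l,B_l'$ lie on the other rail. This proves the first two assertions.

Suppose that level $l$ is straight. Then $A_l,A_l'$ and $e_l^+$ lie on the rail with $s=\pi$, where $\sum_{i\leq l}o_i=S_l+\Gamma_l(t)$. On the other rail, $s=-\pi$ and $\sum_{i\leq l}o_i=S_l-\Gamma_l(t)$. Each of $A_l,A_l',B_l,B_l'$ belongs to $O_i$ exactly for $i\leq l$, which gives \eqref{Dhat}. The outer side contains the column of $e_l^+$ and the row of $e_l^-$. Hence $\wh w_{e_l^\pm}(t)=\mp\sum_{z\in O_l}\nu_z+O(\ep N^3)$ on the respective rails, and \eqref{nusum} gives \eqref{what}.
\end{proof}

The next proof explains the choice of the words $\mathsf{V}$ and $\mathsf{W}$. The two chains of a switch begin with different cells, and this difference must be hidden from the lower levels. We use the classical fact that Thue--Morse words agree modulo iterated commutators \cite{bp}.

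\begin{proof}[Proof of Lemma \ref{lem-sym}]
Write $a=\sqrt\ep\,x_1/x_2$, starting from $(x_1,x_2)=(0,1)$. The three operations become
\[
x_1\leftarrow x_1+\sqrt\ep\,x_2,\qquad x_1\leftarrow x_1+\frac{\sqrt\ep}{1+\ep}\,x_2,\qquad x_2\leftarrow x_2+\sqrt\ep\,x_1 .
\]
The last one multiplies $x_2$ by $1+a$. So $x_2\geq1$, and $x_2F$ is unchanged across fixed edges. Each operation is a linear map within $\sqrt\ep$ of the identity. Since $N\sqrt\ep=o(1)$, all products of such maps along a rail are bounded.

Let $V_i$ and $W_i$ be the matrices of the words $\mathsf{V}_i$ and $\mathsf{W}_i$, including the edge that leaves the last tail. For $i\leq9$, both are $I+O(\sqrt\ep)$, and
\[
W_{i+1}-V_{i+1}=V_iW_i-W_iV_i=(V_i-I)(W_i-V_i)-(W_i-V_i)(V_i-I).
\]
By induction, $W_i-V_i=O(\ep^{(i+1)/2})$. In particular, $W_9-V_9=O(\ep^5)$.

On arrival at $A_l$ or $B_l$, a rail has passed through $L-l$ words. Therefore, for both rails and all $t$,
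\[
(x_1,x_2)^\top=(x_1^l,x_2^l)^\top+O(N\ep^5),\qquad\text{where}\quad(x_1^l,x_2^l)^\top:=V_9^{L-l}(0,1)^\top .
\]
It follows that $a'-a_l^\pm=O(N\ep^5)$ at $p_l$ and $q_l$ for all $t$. As $|c_l^\pm|\leq1/\ep$, each switch edge adds only $O(N\ep^4)$ to $F$, and later operations do not amplify this contribution. The state on arrival at $A_l$ or $B_l$ along the rail with sign $s$ is thus
\[
a=\bar a_l+O(N\ep^5),\qquad F=s\bar F_l+O(N^2\ep^4),
\]
where $\bar a_l:=\sqrt\ep\,x_1^l/x_2^l\geq0$ and $\bar F_l:=N/x_2^l$ do not depend on $t$ or on the rail.

Eliminate all levels above $l$ from $\Phi_t$. What remains are the terms belonging to $A_0$, $B_0$ and the levels $1,\dots,l$, together with the contributions of these two states. (For $l=L$, the states account for the first term of $f(t)$.) Replace the two contributions by
\[
\frac{\bar a_l}{2}\big(\phi_{A_l}^2+\phi_{B_l}^2\big)-\pi_l(t)\bar F_l\big(\phi_{A_l}-\phi_{B_l}\big),
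\]
and call the resulting function $\Phi_t^l$. It is $\ep$-strongly convex. Since $\|\wh\phi(t)\|_\infty\leq2/\ep$, its gradient at the restriction of $\wh\phi(t)$ has norm $O(N^2\ep^4)$. This restriction is therefore within $O(N^2\ep^3)$ of the minimizer of $\Phi_t^l$.

Replacing $t$ by $t+2^l$ changes the sign of $\pi_l$ and the position of level $l$, and leaves $\pi_0,\dots,\pi_{l-1}$ unchanged. So $\Phi^l_{t+2^l}$ is exactly $\Phi^l_t$ with its variables renamed by $\iota_l$. The minimizers of the functions $\Phi^l_t$ thus satisfy the asserted symmetry without error, for every multiple of $2^l$. This proves the first relation, and the second follows from \eqref{avg}.
\end{proof}

\end{document}
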